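# When Does Resampling Help Cutting Planes? Sharp Thresholds for the Batch Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic cutting plane method of Bertsimas and Li computes every cut from a newly drawn batch of data. We ask when this needs a smaller batch than drawing once and keeping the sample. Consider convex integer problems with $M$ feasible points, noise level $\sigma$ and width $D$, where the width bounds the length of a run with exact cuts. We prove that the worst-case batch size for accuracy $\epsilon$ is $(8+o(1))\sigma^2\epsilon^{-2}\log(D\log M)$, against $(2+o(1))\sigma^2\epsilon^{-2}\log M$ for a fixed sample. Resampling thus gives an exponential saving for small width, and stops paying at $D=M^{1/4+o(1)}$. For Gaussian sparse regression with $p$ features and fixed sparsity, the method has a sharp threshold at an explicit multiple of $\log\log p$, although any single sample must have size of order $\log p$.

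## 1 Introduction

Outer approximation (Duran and Grossmann 1986; Fletcher and Leyffer 1994) minimizes a convex function over integer points by collecting tangent planes. In data-driven applications the problem is

$$\min_{z\in\mathcal Z} f(z;[N]),$$

where $\mathcal Z$ is finite and each tangent plane requires a pass over $N$ observations. Bertsimas and Li (2021) compute each plane from a new random batch of $n\ll N$ observations. From their experiments they conclude that the redrawing is essential: exact cutting planes on one fixed batch of the same size do not perform as well.

Their theorem does not explain this. Its failure probability is proportional to the number of cuts, for which the available bound is of order $|\mathcal Z|$. The batch size that can be certified in advance is then at least of order $\epsilon^{-2}\log|\mathcal Z|$, and a fixed batch of that order already suffices. Redrawing also carries risks. One cut that is too high can exclude the optimum, and one evaluation that is too low can end the run.

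In this paper we determine when redrawing reduces the batch size. We leave the algorithm unchanged and obtain three results.

1. **A guarantee.** A batch of about $8\sigma^2\epsilon^{-2}\log(D\log|\mathcal Z|)$ observations suffices. The width $D$ depends only on the exact cuts. No sampled cut has to be accurate on all of $\mathcal Z$.
2. **A matching lower bound.** This size is necessary in the worst case, including the constant 8, for every $2\le D\le|\mathcal Z|$. Redrawing beats a fixed batch when the width is below the fourth root of $|\mathcal Z|$, and loses above it.
3. **A sharp threshold for sparse regression.** If the weakest true feature has signal-to-noise ratio $s$, the method passes from failure to exact recovery at
$$n=\frac{2\log\log p}{\log(1+s)-s/(1+s)}.$$

### 1.1 Structure

Section 2 gives the assumptions, defines the width and presents two classes of problems. Section 3 states the algorithm and its guarantees. Section 4 gives the sharp thresholds. The main proofs are in the appendices.

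### 1.2 Literature

The closest work is Bertsimas and Li (2021). For a fixed sample, the $\epsilon^{-2}\log|\mathcal Z|$ bound goes back to Kleywegt et al. (2002). Cheng et al. (2026) give tight sample complexities for integer problems. In particular, every method needs order $p/\epsilon^2$ independent observations for bounded linear losses on the $p$-dimensional cube. These results concern the total amount of data, whereas we study the amount behind each cut.

Sampled cuts also appear in stochastic decomposition (Higle and Sen 1991), structural support vector machines (Yu and Joachims 2008), Benders decomposition (Bertsimas et al. 2023) and stochastic approximation (Liang et al. 2025). Leclère (2026, Section 5.4) lowers each sampled cut by a confidence radius so that all cuts are valid everywhere, and shows that unshifted cuts can stall. We work with batches that can be far too small for such uniform validity. We know of no earlier matching bounds on the batch size of the unshifted method.

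Two of our ingredients have precedents. Paying the logarithm of the number of rounds for a fresh test in each round is familiar from Angluin (1988). Our width and counting lemma are modeled on the eluder dimension of Russo and Van Roy (2013).

For sparse regression, purpose-built streaming and federated estimators also work with small pieces of data (Steinhardt et al. 2014; Barik and Honorio 2020). Our result concerns a general-purpose method, which combines batches only by taking the maximum of their cuts.

## 2 Problem Formulation and Examples

Let $\mathcal Z\subset\mathbb Z^p$ be finite, with $|\mathcal Z|\ge2$. Constraints are included in $\mathcal Z$, and any continuous variables have been minimized out. A *batch* $S$ is a uniformly random $n$-element subset of $[N]$. The cut generated at $z$ from $S$, evaluated at $w$, is

$$\ell(z,w;S)=f(z;S)+\nabla f(z;S)^\top(w-z).$$

We write $f(z)$ and $\ell(z,w)$ when all $N$ observations are used. Let $z^*$ minimize $f$ over $\mathcal Z$, and let $f^*=f(z^*)$. Logarithms are natural unless a base is shown.

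**Assumption 1 (Convexity).** The functions $f$ and $f(\cdot\,;S)$ are convex and differentiable.

**Assumption 2 (Pointwise Concentration).** For all $z,w\in\mathcal Z$, all $u>0$ and either sign,
$$\mathbb P\big(\pm[\ell(z,w;S)-\ell(z,w)]\ge u\big)\le e^{-nu^2/(2\sigma^2)}.$$

Assumption 2 concerns one pair of points at a time. A typical cut may be badly wrong somewhere on $\mathcal Z$.

Fix an accuracy $\epsilon>0$ and a stopping tolerance $\tau\ge0$.

**Definition 1 (Width).** A point $z$ *settles* $w$ if at least one of the following holds:

1. $z=w$;
2. $\ell(z,w)\ge f^*+3\epsilon/4$;
3. $\tau>0$ and $\ell(z,w)\ge f(w)-\tau/2$.

The *width* $D$ is the greatest length of a sequence in $\mathcal Z$ in which no point settles a later one.

In other words, $D$ is the length of the longest run with exact cuts that always moves to a point not yet settled. Clearly $D\le|\mathcal Z|$.

### 2.1 Risk Minimization

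Let $f(z;S)=|S|^{-1}\sum_{i\in S}l_i(z)$, with convex differentiable losses $l_i$.

**Lemma 1.** *Suppose that for all $z,w\in\mathcal Z$, the numbers $Y_i=l_i(z)+\nabla l_i(z)^\top(w-z)-\ell(z,w)$ satisfy $N^{-1}\sum_i e^{\lambda Y_i}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Then Assumption 2 holds.*

*Proof.* A continuous convex function of a sum drawn without replacement has expectation at most that for the sum drawn with replacement (Hoeffding 1963, Theorem 4). Apply this to the exponential and use Chernoff's bound. ∎

A standard packing argument (see, e.g., Lan 2019) shows that the width is small when the averaged objective is nonlinear in few directions. The individual losses need not share this structure.

**Lemma 2.** *Let $\tau>0$ and $f(z)=c^\top z+g(Hz)$, where $g:\mathbb R^r\to\mathbb R$ is convex, differentiable and $L$-Lipschitz, and $\|Hz\|\le R$ on $\mathcal Z$. Then $D\le(1+8LR/\tau)^r$.*

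*Proof.* We have $f(w)-\ell(z,w)\le2L\|H(w-z)\|$. If $z$ does not settle $w$, then $\|Hw-Hz\|>\tau/(4L)$. Comparing volumes gives the bound. ∎

### 2.2 Sparse Regression

Identify $\mathcal Z=\{z\in\{0,1\}^p:\sum_jz_j=k\}$ with the $k$-element subsets of $[p]$. Let $X_j$ and $y$ be the feature columns and responses in a batch. The objective of Bertsimas and Van Parys (2020), as subsampled by Bertsimas and Li, is

$$f(z;S)=\frac1n\,y^\top\Big(I_n+\gamma\sum_jz_jX_jX_j^\top\Big)^{-1}y,\qquad\gamma>0.\tag{1}$$

We take the $N$ observations to be independent, with $x_i\sim\mathcal N(0,I_p)$ and $y_i=x_i^\top\beta+e_i$. The noise $e_i\sim\mathcal N(0,v_0)$ is independent of $x_i$, and $v_0>0$. The support $z^\circ$ of $\beta$ has $k$ elements, and we put

$$s=\min_{j\in z^\circ}\beta_j^2/v_0.$$

This problem needs a separate analysis. For fixed $\gamma$, the slope of (1) along an omitted true feature is asymptotically $-\gamma n\beta_j^2$ (Lemma 4). On the full data it is $-\gamma N\beta_j^2$. Hence neither Assumption 2 nor the gradient condition in Assumption 3 of Bertsimas and Li (2021) holds with constants independent of $N$.

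## 3 The Algorithm and Theoretical Results

Given a lower bound $lb\le f^*$, the model at iteration $t$ is

$$\varphi_t(w)=\max\Big\{lb,\ \max_{i<t}\ell(z_i,w;S_i)\Big\}.$$

> **Algorithm 1 (Stochastic cutting planes).** For $t=1,2,\dots$:
>
> 1. Choose $z_t\in\arg\min_{w\in\mathcal Z}\varphi_t(w)$ and set $\eta_t=\varphi_t(z_t)$.
> 2. Draw a new independent batch $S_t$.
> 3. If $f(z_t;S_t)\le\eta_t+\tau$, set $K=t$ and return $z_t$. Otherwise add the cut $\ell(z_t,\cdot\,;S_t)$.

With $\tau=0$, this is Algorithm 2 of Bertsimas and Li for integer variables. The starting point and the ties may be chosen by any rule, possibly randomized, that sees the data only through earlier batches. The *fixed-batch method* draws one batch $S$ and returns a minimizer of $f(\cdot\,;S)$.

With exact cuts, every nonterminal iterate $z_j$ satisfies $\ell(z_i,z_j)\le\eta_j\le f^*$ for $i<j$, and $\eta_j<f(z_j)-\tau$. No earlier iterate settles it, so $K\le D+1$.

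### 3.1 Theoretical Guarantees

We first bound the number of iterations without any concentration assumption.

**Proposition 1.** *For any $\mathcal Y\subseteq\mathcal Z$, the expected number of iterations with $z_t\in\mathcal Y$ is at most $(1+\sqrt{|\mathcal Y|+1})^2$. This holds for any independent, identically distributed batches.*

Thus $\mathbb E K\le|\mathcal Z|+O(\sqrt{|\mathcal Z|})$, which lowers the leading constant $e-1$ of Bertsimas and Li to 1. Any given point is visited fewer than six times on average.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose $n\ge23\sigma^2/\epsilon^2$, and also $n\ge23\sigma^2/\tau^2$ if $\tau>0$. There is a random variable $T$ with $\mathbb E T\le6D\log_2|\mathcal Z|$ such that*
$$K=T\qquad\text{and}\qquad f(z_K)<f^*+\epsilon+\tau$$
*with probability at least*
$$1-12\,D\log_2|\mathcal Z|\,\exp\Big(-\frac{n\epsilon^2}{8\sigma^2}\Big).$$
*If $\tau=\epsilon$, then also $n\,\mathbb E T\le32\sigma^2\epsilon^{-2}D\log|\mathcal Z|+5Dn$.*

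Both results are proved in Appendix A. The idea behind Theorem 1 is that the master problem can exploit the errors of a few cuts, but no point escapes more than about $\log_2|\mathcal Z|$ independent cuts that ought to settle it.

As an example, take Lemma 2 with $\mathcal Z\subseteq\{0,1\}^p$ and $\tau=\epsilon$. At any fixed confidence level, a batch of size
$$O\big(\sigma^2\epsilon^{-2}\,[\,r\log(1+LR/\epsilon)+\log 2p\,]\big)$$
suffices. This is logarithmic in $p$, while a fixed batch can require size linear in $p$ even for linear losses.

The last statement of Theorem 1 accounts for the extra cuts. At the batch size the theorem calls for, the total number of evaluations is at most of the order of $D$ cuts on a fixed batch of size $\sigma^2\epsilon^{-2}\log|\mathcal Z|$.

## 4 Sample Size Selection

### 4.1 Redrawing versus a Fixed Batch

Let $\mathcal C(D,M)$ be the class of instances that satisfy Assumptions 1 and 2, have at most $M$ feasible points, and have width at most $D$. An instance includes the lower bound, the starting point and the rule for ties. A method *succeeds* if its output $\hat z$ satisfies $f(\hat z)<f^*+\epsilon$.

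**Theorem 2.** *Fix $\sigma,\epsilon>0$ and $\alpha\in(0,1)$, and set $\tau=0$. Let $M\to\infty$, with $D$ varying arbitrarily in $2\le D\le M$. Define*
$$n^*=\begin{cases}8\sigma^2\epsilon^{-2}\log(D\log M)&\text{for Algorithm 1},\\ 2\sigma^2\epsilon^{-2}\log M&\text{for the fixed-batch method}.\end{cases}$$
*For each method:*

*(a) If $n\ge(1+\alpha)n^*$, the success probability tends to one uniformly over $\mathcal C(D,M)$.*

*(b) If $n\le(1-\alpha)n^*$, there are risk minimization instances in $\mathcal C(D,M)$ on which it tends to zero.*

The proof is in Appendix B. The fixed-batch case follows from a classical argument and is included for comparison. The ratio of the two thresholds is
$$\frac{4(\log D+\log\log M)}{\log M}.$$
For $D=M^c$ it tends to $4c$. In the worst case, redrawing therefore needs the smaller batch if $c<1/4$ and the larger batch if $c>1/4$.

The factor 4 has a simple source. With a fixed batch, the optimum is evaluated once, so a bad point must make up nearly the whole gap $\epsilon$. With redrawing, the optimum is judged by the highest of many cuts and the bad points by the lowest of many evaluations. Each side then needs to move only $\epsilon/2$.

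### 4.2 Sparse Regression

The double logarithm also governs the model of Section 2.2, for every starting point and every rule for ties.

**Theorem 3.** *Fix $k$, $\gamma$, $v_0$ and the nonzero entries of $\beta$. Let $p\to\infty$ and $n\to\infty$, with $N/(n\log p)^2\to\infty$. Run Algorithm 1 on (1) with $\tau=0$ and $lb\le0$, and define*
$$n^*=\frac{2\log\log p}{\log(1+s)-s/(1+s)}.$$
*For each $\alpha\in(0,1)$ there is a constant $C$ such that, with probability tending to one, $z^\circ$ is the unique minimizer of the full-data objective and the following hold.*

*(a) If $n\ge(1+\alpha)n^*$, then $K\le C\log p$ and $z_K=z^\circ$.*

*(b) If $n\le(1-\alpha)n^*$, then $K\le C\log p$ and $z_K\ne z^\circ$.*

The proof is in Appendix C. The threshold does not depend on $N$, $k$, $\gamma$ or the stronger coefficients.

For comparison, any estimator that recovers an unknown support from one batch needs $n\ge(2-o(1))\log p/\log(1+s)$. This is Fano's inequality (cf. Wang et al. 2010): once the other features are revealed, each observation carries at most $\frac12\log(1+s)$ nats about the position of the weakest one. Algorithm 1 thus succeeds with batches exponentially smaller than this limit.

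Below the threshold, the method fails by stopping too early. It spends order $\log p$ iterations at supports that miss only the weakest feature. In one of these, the batch happens to have a residual variance below $v_0$, and the stopping test is passed.

## 5 Conclusions

Redrawing replaces $\log|\mathcal Z|$ in the worst-case batch size by $4\log(D\log|\mathcal Z|)$. This confirms the advantage observed by Bertsimas and Li for problems of small width, and shows that it can reverse for large width. Their experiments suggested batches of order $N^{1/3}$, but none of our thresholds involves $N$. We have not treated continuous variables kept in the master problem, or sparse regression with growing $k$.

## Appendix A: Proofs of Proposition 1 and Theorem 1

We use two elementary facts throughout. Suppose some iterations are marked, and each mark is decided before that iteration's batch is drawn. Let $B$ be the number of marked iterations.

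- **(F1)** If an event has conditional probability at most $q$ at every marked iteration, then it occurs at some marked iteration with probability at most $q\,\mathbb E B$.
- **(F2)** If every marked iteration stops the run with conditional probability at least $q$, then $\mathbb E B\le1/q$. The probability that at least $u$ marked iterations fail to stop it is at most $(1-q)^u$.

### A.1 Proof of Proposition 1

On an enlarged probability space, write $f(z_t;S_t)=F_{z_t}^{-1}(U_t)$. Here $F_z^{-1}$ is the quantile function of $f(z;S)$, and $U_t$ is uniform on $(0,1)$ and independent of the past. If $z_t=z_i$ with $i<t$, then $\eta_t\ge f(z_i;S_i)$, so the run stops whenever $U_t\le U_i$. This monotonicity observation is due to Bertsimas and Li.

Let $B$ count the visits to $\mathcal Y$ up to a finite horizon, and fix $u\in(0,1]$. There are at most $|\mathcal Y|$ first visits. For a repeat visit, let $i$ be the preceding visit to the same point. The expected number of repeats with $U_i<u$ is at most $u\,\mathbb E B$. By (F2), the expected number with $U_i\ge u$ is at most $1/u$. Hence
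$$\mathbb E B\le|\mathcal Y|+u\,\mathbb E B+1/u.$$
If $\mathbb E B>1$, the choice $u=(\mathbb E B)^{-1/2}$ gives $(\sqrt{\mathbb E B}-1)^2\le|\mathcal Y|+1$. Now let the horizon tend to infinity. ∎

### A.2 Counting the Iterations

**Lemma 3.** *Let $\to$ be a relation on $\mathcal Z$ such that every sequence longer than $D$ contains $w_i\to w_j$ for some $i<j$. Let $E_w\subseteq\mathbb R$ be Borel sets with*
$$\mathbb P(\ell(z,w;S)\notin E_w)\le\rho<1\quad\text{whenever }z\to w.$$
*Call iteration $t$ open if $\ell(z_i,z_t;S_i)\notin E_{z_t}$ for all $i<t$. Then there are at most $DG$ open iterations, where $\mathbb P(G>u)\le|\mathcal Z|\rho^u$ for all integers $u\ge0$. In particular,*
$$\mathbb E G\le\frac{\log|\mathcal Z|}{\log(1/\rho)}+1+\frac1{1-\rho}.$$

*Proof.* Fix $w$. Regard each iteration $i$ with $z_i\to w$ as a trial, which succeeds if $\ell(z_i,w;S_i)\in E_w$. Let $G_w-1$ be the length of the initial run of failures. Then $\mathbb P(G_w>u)\le\rho^u$. For $G=\max_wG_w$, a union bound gives the tail estimate, and summing $\min\{1,|\mathcal Z|\rho^u\}$ over $u$ gives the bound on the mean.

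If $t$ is open, at most $G-1$ iterations $i<t$ have $z_i\to z_t$. We can therefore color the open iterations in order with $G$ colors, so that $t$ differs in color from each such $i$. Every color class has at most $D$ members. ∎

### A.3 Proof of Theorem 1

Put $h=f^*+\epsilon/2$. Since $\eta_t$ is nondecreasing, the executed iterations with $\eta_t\le h$ form an initial segment $1,\dots,T$. Let $\mu(w)$ be a median of $f(w;S)$, and define
$$E_w=(h,\infty)\cup[\mu(w)-\tau,\infty).$$

We check that $\mathbb P(\ell(z,w;S)\notin E_w)\le1/2$ whenever $z$ settles $w$. Note that $23>32\log2$.

1. If $z=w$, this is the defining property of the median.
2. If $\ell(z,w)\ge f^*+3\epsilon/4$, then $\mathbb P(\ell(z,w;S)\le h)\le e^{-n\epsilon^2/(32\sigma^2)}<1/2$.
3. If $\tau>0$ and $\ell(z,w)\ge f(w)-\tau/2$, Assumption 2 gives $\mu(w)<f(w)+\tau/4$. Missing $E_w$ then requires $\ell(z,w;S)<f(w)-3\tau/4$. This has probability at most $e^{-n\tau^2/(32\sigma^2)}<1/2$.

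If $t\le T$ is not open, some earlier cut takes a value in $E_{z_t}$ at $z_t$. That value is at most $\eta_t\le h$, so $\eta_t+\tau\ge\mu(z_t)$. Such an iteration stops the run with conditional probability at least $1/2$. Lemma 3 and (F2) give
$$\mathbb E T\le D(\log_2|\mathcal Z|+3)+2\le6D\log_2|\mathcal Z|.$$
When $\tau=\epsilon$, case 3 contains case 1. We may then take $\rho=e^{-n\epsilon^2/(32\sigma^2)}$, which gives the last assertion of the theorem.

It remains to prove accuracy. For $t\le T$ consider the events
$$\ell(z_t,z^*;S_t)\ge h,\qquad f(z_t;S_t)\le f(z_t)-\epsilon/2.$$
Convexity gives $\ell(z_t,z^*)\le f^*$, so each has conditional probability at most $q=e^{-n\epsilon^2/(8\sigma^2)}$. By (F1), none occurs with probability at least $1-2q\,\mathbb E T$.

In that case $\varphi_{T+1}(z^*)\le h$. An iteration $T+1$ would have $\eta_{T+1}\le h$, contrary to the definition of $T$. Hence $K=T$, and
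$$f(z_K)<f(z_K;S_K)+\epsilon/2\le h+\tau+\epsilon/2=f^*+\epsilon+\tau.\qquad∎$$

## Appendix B: Proof of Theorem 2

For Algorithm 1, part (a) follows from Theorem 1. For any $\theta\in(0,1)$, the fixed-batch method fails with probability at most
$$e^{-n\theta^2\epsilon^2/(2\sigma^2)}+Me^{-n(1-\theta)^2\epsilon^2/(2\sigma^2)}.$$
Choosing $\theta$ with $(1+\alpha)(1-\theta)^2>1$ proves (a) for that method. The rest of this appendix proves (b).

### B.1 The Instances

Let $\mathcal Z$ consist of the $dm+1$ unit coordinate vectors of $\mathbb R^{dm+1}$. One of them is $z^*$, and the others form $d$ blocks of size $m$. Let $u_b(z)$ be the sum of the coordinates of $z$ in block $b$. For $\delta>0$ and an integer $J\ge1$, define
$$\psi(u)=\delta\big[(1-u)^{2J}-(1-u)\big],\qquad A=(2J-1)\delta.$$
The function $\psi$ is convex, with $\psi(0)=\psi(1)=0$, $\psi'(0)=-A$ and $\psi'(1)=\delta$. The loss of an observation $\xi$ is
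$$\sum_{b=1}^d\big[\epsilon\,u_b(z)+\psi(u_b(z))\big]+\xi^\top z.$$

The observations will have mean zero, so the exact cuts are as follows.

| Cut generated at | Value at $z^*$ | Value in block $b$ | Value in block $b'\ne b$ |
|---|---|---|---|
| $z^*$ | $0$ | $\epsilon-A$ | $\epsilon-A$ |
| a point of block $b$ | $-\delta$ | $\epsilon$ | $\epsilon-A-\delta$ |

Points in the same block settle each other, so the width is at most $d+1$. Success means returning $z^*$.

To construct the data, split $\mathbb R$ into $Q$ intervals of equal $\mathcal N(0,\sigma^2)$ probability and take the conditional mean of each. The data set consists of all $N=Q^{dm+1}$ vectors whose coordinates are among these means. Jensen's inequality and Lemma 1 give Assumption 2.

We analyze sampling with replacement. The coordinates of a batch mean are then independent copies of a bounded variable $\zeta$. As $Q\to\infty$, $\zeta$ converges in law to $\mathcal N(0,\varsigma^2)$, where $\varsigma=\sigma/\sqrt n$. Choose $Q$ so large that $N\ge n^2M^2$, and that the finitely many tail probabilities of $\zeta$ used below are within a factor 2 of their Gaussian values.

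Runs with and without replacement can be coupled until some batch contains a repeated observation. By (F1) and Proposition 1, this has probability $O(Mn^2/N)=o(1)$. Our conclusions therefore transfer to sampling without replacement.

### B.2 The Fixed-Batch Method

Take $d=1$ and $m=M-1$. The hypothesis says $\epsilon\le\varsigma\sqrt{2(1-\alpha)\log M}$. With probability tending to one, the minimum of $M-1$ copies of $\zeta$ is at most $-\varsigma\sqrt{2(1-\alpha/2)\log M}$. Some suboptimal point then has sampled value at most $-c\varsigma\sqrt{\log M}$, where $c>0$ depends only on $\alpha$. The sampled value of $z^*$ exceeds this with probability tending to one, so the method fails.

### B.3 Algorithm 1

Set $\Lambda=\log(D\log M)$, $\omega=\alpha/4$ and $a(\lambda)=\varsigma\sqrt{2\lambda\Lambda}$. The hypothesis says $\epsilon\le2a(1-4\omega)$. For each $\lambda$ used below, both tails of $\zeta$ beyond $\pm a(\lambda)$ have probability $e^{-(\lambda+o(1))\Lambda}$. Define
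$$h_0=\epsilon-a(9),\qquad h_1=\epsilon-a(1-\omega),\qquad h_2=\epsilon-a(1-3\omega),$$
and let $\pi(h)=\mathbb P(\epsilon+\zeta\le h)$. We will choose $\delta\le\varsigma$. For large $M$ it follows that
$$h_0+\delta\le-a(1/2),\qquad h_2+\delta\le a(1-3\omega).\tag{2}$$
Take $lb$ below $h_0$ and below every value of the losses on $\mathcal Z$. The first iteration then cannot stop the run.

**Case 1: $D\le\sqrt M$.** Choose
$$d=D-1,\qquad r=\max\Big\{1,\Big\lfloor\frac{\log M}{2\Lambda}\Big\rfloor\Big\},\qquad m=\big\lceil e^{(1-2\omega)r\Lambda}\big\rceil.$$
Since $r\Lambda\le\frac12\log M+\log\log M$, we have $m\le\sqrt M$ and $dm+1\le M$ for large $M$. We also have
$$dr\ge e^\Lambda/(8\Lambda).\tag{3}$$
Set $\delta=\varsigma$. Choose $J$ so large that every sampled cut generated outside a block lies below $h_0$ on that block.

For each block, generate in advance the noise on that block at its first, second and later visits. For $h\ge h_0$, let $t_b(h)$ be the number of visits after which the model exceeds $h$ on all of block $b$. For integers $u\ge0$,
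$$\mathbb P(t_b(h)>u)=1-(1-\pi(h)^u)^m.$$
Since $1-2\omega>9/20$ and $(1-3\omega)(1+\omega)<1-2\omega<1-\omega$, we have
$$m\,\pi(h_0)^{\lfloor r/20\rfloor}\to\infty,\qquad m\,\pi(h_1)^r\to0,\qquad m\,\pi(h_2)^{\lfloor(1+\omega)r\rfloor}\to\infty.$$
By Markov's inequality, with probability tending to one at least $d/2$ blocks satisfy
$$t_b(h_0)>r/20,\qquad t_b(h_1)\le r,\qquad t_b(h_2)>(1+\omega)r.\tag{4}$$

Let $\zeta_i$ be the noise at $z^*$ in batch $i$. By (2) and (3), with probability tending to one,
$$\zeta_1-\delta>h_0,\qquad\max_{i\le\lceil dr/40\rceil}\zeta_i-\delta>h_2.\tag{5}$$

Suppose (4) and (5) hold and the algorithm returns $z^*$. Then $\eta_K\ge\max_{i<K}\zeta_i-\delta>h_0$, so the model exceeds $h_0$ everywhere. By (4), $K-1\ge\lceil dr/40\rceil$. By (5), it follows that $\eta_K>h_2$.

Every block satisfying (4) has therefore been visited more than $(1+\omega)r$ times, and all its visits after the first $r$ had $\eta_t>h_1$. So at least $\omega dr/2$ iterations at suboptimal points had $\eta_t>h_1$ and did not stop the run. By (F2), this has probability at most $(1-\pi(h_1))^{\omega dr/2}$, which tends to zero by (3).

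**Case 2: $D>\sqrt M$.** Here $\Lambda=(1+o(1))\log D$. Choose $d=D-1$, $m=1$ and $A=\epsilon$, with $J$ so large that $\delta\le\varsigma$. Start at a suboptimal point and break ties uniformly at random. The exact cut at a suboptimal point equals $\epsilon$ there and $-\delta$ at every other point, including $z^*$.

Consider an auxiliary run in which $z^*$ also generates cuts of this form. It agrees with the true run until $z^*$ is first selected, and it is symmetric in the $D-1$ points other than $z_1$. Put $t_0=\lceil e^{(1-\omega)\Lambda}\rceil=o(D)$. The true run therefore selects $z^*$ within $2t_0$ iterations with probability at most $2t_0/(D-1)=o(1)$.

Every coordinate has noise above $a(1-3\omega)$ in one of the first $t_0$ batches, except with probability at most $D\exp(-e^{(2\omega-o(1))\Lambda})=o(1)$. By (2), this gives $\eta_t>h_2$ for $t>t_0$. Each iteration with $\eta_t>h_2$ stops the run with conditional probability at least $\pi(h_2)$, and $t_0\pi(h_2)\to\infty$. Thus $K\le2t_0$ with probability tending to one, and $z^*$ is not returned. ∎

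## Appendix C: Proof of Theorem 3

Until the final step, the batches are independent samples of $n$ observations from the Gaussian model. Constants may depend on the fixed parameters and on $\alpha$. Define
$$v(z)=v_0+\sum_{j\in z^\circ\setminus z}\beta_j^2,\qquad v_1=(1+s)v_0,\qquad I(x)=\tfrac12(x-1-\log x).$$
Then $v(z)\ge v_1$ for $z\ne z^\circ$, and $n^*=\log\log p/I(v_0/v_1)$. The function $I$ is decreasing on $(0,1]$, and $I(v_0/v_1)<\frac12\log(1+s)$.

### C.1 Estimates for One Batch

Fix $z$, and let $X_z$ contain the columns in $z$. Let $\hat b$ and $\hat e$ be the least-squares coefficients and residual of $y$ on $X_z$. Let $a=(I_n+\gamma X_zX_z^\top)^{-1}y$ be the ridge residual. Differentiating (1) gives
$$\ell(z,w;S)=f(z;S)+\frac\gamma n\sum_{j\in z\setminus w}(X_j^\top a)^2-\frac\gamma n\sum_{j\in w\setminus z}(X_j^\top a)^2.\tag{6}$$

We have
$$nf(z;S)=\|a\|^2+\gamma\|X_z^\top a\|^2=\min_b\big\{\|y-X_zb\|^2+\|b\|^2/\gamma\big\}\le\|y\|^2.$$
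Hence the first two terms of (6) sum to at most $2\|y\|^2/n$. The vector $a-\hat e$ lies in the column space of $X_z$, so also
$$\|\hat e\|^2\le\|a\|^2\le nf(z;S)\le\|\hat e\|^2+\|\hat b\|^2/\gamma,\qquad\|a-\hat e\|^2\le\|\hat b\|^2/\gamma.\tag{7}$$

Given $y$ and the columns in $z\cup z^\circ$, the variables
$$g_j=X_j^\top a/\|a\|,\qquad j\notin z\cup z^\circ,\tag{8}$$
are independent standard normals.

**Lemma 4.** *As $n\to\infty$, the following hold uniformly in $p$ and $z$.*

*(i) In probability, $f(z;S)\to v(z)$, $\|a\|^2/n\to v(z)$, and $X_j^\top a/n\to\beta_j$ for $j\in z^\circ\setminus z$.*

*(ii) For fixed $0<h<v(z)$, $\ \mathbb P(f(z;S)\le h)=e^{-nI(h/v(z))+o(n)}$.*

*(iii) For $z\ne z^\circ$, $\ \mathbb P(\ell(z,z^\circ;S)>0)\le(1+s)^{-n/2}e^{o(n)}$.*

*Proof.* The relevant laws depend only on $n$ and $z\cap z^\circ$, which gives uniformity.

Call a batch *regular* if $\|y\|^2$ and all $\|X_j\|^2$ with $j\in z^\circ$ are at most $n^{9/8}$, and every diagonal entry of $(X_z^\top X_z)^{-1}$ is at most $n^{-3/4}$. The reciprocals of these entries have law $\chi^2_{n-k+1}$. By chi-squared tail bounds, a batch is irregular with probability at most $e^{-cn\log n}$ for large $n$. On a regular batch,
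$$\|\hat b\|^2\le\|y\|^2\operatorname{tr}\big((X_z^\top X_z)^{-1}\big)\le kn^{3/8}.$$
By (7), $f(z;S)$ and $\|a\|^2/n$ are then within $O(n^{-5/8})$ of $\|\hat e\|^2/n$. Moreover, $X_j^\top(a-\hat e)=O(n^{3/4})$ for $j\in z^\circ$.

Let $W=\sum_{j\in z^\circ\setminus z}\beta_jX_j$. Then $\hat e=P(W+e)$, where the projection $P$ has rank $n-k$ and is independent of $e$ and of the columns outside $z$. In particular $\|\hat e\|^2\sim v(z)\chi^2_{n-k}$. The law of large numbers gives (i), and Cramér's theorem for chi-squared variables gives (ii).

For (iii), suppose the batch is regular and $\ell(z,z^\circ;S)>0$. By (6), $X_j^\top a=O(n^{9/16})$ for all $j\in z^\circ\setminus z$. Therefore $W^\top\hat e\le Cn^{3/4}$. Integrating first over $e$ and then over $W$ yields
$$\mathbb E\,e^{-W^\top\hat e/v_0}=\mathbb E\,e^{-\|PW\|^2/(2v_0)}=\big(v(z)/v_0\big)^{-(n-k)/2}\le(1+s)^{-(n-k)/2}.$$
Markov's inequality completes the proof. ∎

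### C.2 The Number of Iterations

Fix $h\in(v_0,v_1)$. Let $T$ be the number of executed iterations with $\eta_t\le h$, and let $B$ be the number of visits to $z^\circ$. Proposition 1 gives $\mathbb E B<6$.

We apply Lemma 3 with $z\to w$ meaning $z\cap z^\circ=w\cap z^\circ$, so that $D=2^k$ is admissible. Set $E_{z^\circ}=\mathbb R$, and $E_w=(h,\infty)$ for $w\ne z^\circ$. If $z\to w$, then $w\setminus z$ contains no true feature, and (6)–(8) give
$$\ell(z,w;S)\ge\frac{\|a\|^2}{n}\Big(1-\gamma\sum_{j\in w\setminus z}g_j^2\Big).\tag{9}$$
The sum has at most $k$ terms and is independent of $\|a\|$. For $w\ne z^\circ$ we have $v(z)\ge v_1>h$. By Lemma 4(i), the right side of (9) then exceeds $h$ with probability bounded away from zero. So Lemma 3 applies with a constant $\rho<1$.

An iteration $t\le T$ that is not open must visit $z^\circ$, so $T\le2^kG+B$. Since $|\mathcal Z|\le p^k$, for some constant $C$ we obtain
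$$\mathbb E T\le C\log p,\qquad\mathbb P(T>C\log p)\to0.\tag{10}$$

### C.3 Recovery above the Threshold

Choose $h$ so close to $v_0$ that $(1+\alpha)I(h/v_1)>I(v_0/v_1)$. We exclude the following events for $t\le T$.

- $z_t\ne z^\circ$, and either $f(z_t;S_t)\le h$ or $\ell(z_t,z^\circ;S_t)>0$. By Lemma 4, (F1) and (10), the total probability is at most $C\log p\cdot e^{-nI(h/v_1)+o(n)}=o(1)$.
- $z_t=z^\circ$ and $f(z_t;S_t)>h$. By Lemma 4(i), the total probability is $o(1)\,\mathbb E B=o(1)$.

Outside these events $\varphi_{T+1}(z^\circ)\le h$, so $K=T$ as in Appendix A.3. The stopping test gives $f(z_K;S_K)\le h$, which forces $z_K=z^\circ$.

### C.4 Failure below the Threshold

Keep any $h\in(v_0,v_1)$ in the definition of $T$. Choose $0<h_1<h_2<v_0$ with $(1-\alpha)I(h_1/v_1)<I(v_0/v_1)$.

Let $z^-$ be $z^\circ$ with one weakest feature removed. The *near misses* are the supports $w_j=z^-\cup\{j\}$ with $j\notin z^\circ$. They have $v(w_j)=v_1$. Call an iteration *near* if it visits a near miss. For a standard normal $g$, define
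$$\pi(x)=\mathbb P\big(v_1(1-\gamma g^2)\le x\big).$$
On $x<v_1$ this function is continuous, strictly increasing and takes values in $(0,1)$. Fix $\pi_1\in(\pi(h_1),\pi(h_2))$, and put $t_1=\lceil\log p/\log(1/\pi_1)\rceil$.

We show that the run ends before the model exceeds $h_2$ at all near misses.

**Step 1: there are at most $t_1+o(\log p)$ near iterations.** By (9) and Lemma 4(i), the cut from a near iteration is at most $h_1$ at a given near miss with conditional probability at most $\pi(h_1)+o(1)$. The probability that $t_1$ near iterations occur and leave some near miss with model value at most $h_1$ is therefore at most
$$p\,(\pi(h_1)+o(1))^{t_1}=o(1).$$
Outside this event, all later near iterations have $\eta_t>h_1$.

By Lemma 4(ii), a near iteration with $\eta_t>h_1$ stops the run with conditional probability at least $q=e^{-nI(h_1/v_1)-o(n)}$. The choice of $h_1$ gives $1/q=o(\log p)$. By (F2) and Markov's inequality, the claim holds with probability tending to one.

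**Step 2: the chance that a near miss passes the cuts.** At iteration $t$, for $j\notin z_t\cup z^\circ$, equation (6) reads
$$\ell(z_t,w_j;S_t)=c_t-\gamma\frac{\|a\|^2}{n}g_j^2,$$
where
$$c_t=f(z_t;S_t)+\frac\gamma n\sum_{i\in z_t\setminus z^-}(X_i^\top a)^2-\frac\gamma n\sum_{i\in z^-\setminus z_t}(X_i^\top a)^2.$$
Condition on the past, and on $y$ and the columns in $z_t\cup z^\circ$ of batch $t$. The events $\{\ell(z_t,w_j;S_t)\le h_2\}$ are then independent, with a common probability $\theta_t$. Put $L_t=\log(1/\theta_t)$.

We have $c_t\le2\|y\|^2/n$ and $\|a\|\ge\|\hat e\|$. A Gaussian tail bound gives $0\le L_t\le C(1+\|y\|^2/\|\hat e\|^2)$. Both squared norms are scaled chi-squared variables. By Cauchy–Schwarz, the second moment of $L_t$ given the past is thus uniformly bounded for large $n$.

There are three cases.

- If $t$ is near, then $c_t\to v_1$ and $\|a\|^2/n\to v_1$ in probability. Indeed, the last sum in $c_t$ is empty, and the middle term is at most $f(z_t;S_t)-\|a\|^2/n$. Thus $L_t\to\log(1/\pi(h_2))$ in probability.
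- If $z_t$ is neither a near miss nor $z^\circ$, it omits a feature of $z^-$. Lemma 4(i) gives $c_t\to-\infty$, so $L_t\to0$ in probability.
- If $z_t=z^\circ$, the conditional mean of $L_t$ is bounded.

The moment bound upgrades the first two limits to convergence in mean, uniformly in $z_t$. By (10),
$$\mathbb E\sum_{t\le T}\Big|L_t-\mathbf 1\{t\text{ is near}\}\log\frac1{\pi(h_2)}\Big|\le o(1)\,\mathbb E T+C\,\mathbb E B=o(\log p).$$
Combine this with Step 1 and $\pi_1<\pi(h_2)$. For some constant $c>0$, with probability tending to one,
$$\prod_{t\le T}\theta_t\ge p^{c-1}.\tag{11}$$

**Step 3: some near miss passes every cut.** Let $V_t$ count the indices $j\notin z^\circ\cup z_1\cup\dots\cup z_t$ for which $\ell(z_i,w_j;S_i)\le h_2$ for all $i\le t$. Then $V_0=p-k$. Under the conditioning of Step 2, $V_t$ is binomial with parameters $V_t'$ and $\theta_t$, where $V_t'\ge V_{t-1}-k$.

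Put $\nu=p^{-c/8}$. By Chernoff's bound, the event
$$V_t'\theta_t\ge p^{c/2}\quad\text{and}\quad V_t<(1-\nu)V_t'\theta_t$$
has conditional probability at most $\exp(-p^{c/4}/2)$. By (F1) and (10), with probability tending to one it occurs for no $t\le T$. Assume this, together with (11) and $T\le C\log p$.

For large $p$ we claim that
$$V_t\ge(1-\nu)^{2t}(p-k)\prod_{i\le t}\theta_i\ge p^c/2\qquad(0\le t\le T).$$
The second inequality follows from (11) and $\nu T\to0$. The first follows by induction. The bound at $t-1$ gives $V_t'\ge(1-\nu)V_{t-1}$ and $V_t'\theta_t\ge p^c/2\ge p^{c/2}$. Hence $V_t\ge(1-\nu)^2V_{t-1}\theta_t$.

Thus $V_T>0$, so $\varphi_{T+1}(w_j)\le h_2<h$ for some $j$. It follows that $K=T$ and
$$f(z_K;S_K)\le\eta_K\le h_2<v_0.$$
By Lemma 4(i) and $\mathbb E B<6$, the probability that any visit to $z^\circ$ has sampled value at most $h_2$ tends to zero. Hence $z_K\ne z^\circ$ with probability tending to one.

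### C.5 The Finite Data Set

Conclusions (a) and (b) are determined by the first $\lceil C\log p\rceil$ batches. When these are drawn from $[N]$, they are pairwise disjoint with probability $1-O((n\log p)^2/N)=1-o(1)$. Given disjoint index sets, they are independent samples from the Gaussian model, so both conclusions carry over.

Finally, apply Lemma 4 with $N$ in place of $n$. With probability tending to one, $f(z^\circ;[N])<h$. The probability that some $z\ne z^\circ$ has $f(z;[N])\le h$ is at most $p^ke^{-NI(h/v_1)+o(N)}=o(1)$. So $z^\circ$ is the unique full-data minimizer with probability tending to one. ∎
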